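# GENERIC QUASIDIFFERENTIABILITY OF LIPSCHITZ QUASICONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

An arbitrary function, plus a linear term $c\cdot x$, is minimized over an arbitrary subset of $R^n$, subject to finitely many locally Lipschitz quasiconvex constraints with right-hand side $b$. We prove that, for almost every $(b,c)$ and at every local minimum, the active constraints are quasidifferentiable, are pseudoconvex at that point, and have linearly independent quasidifferentials. For such data, Kuhn-Tucker conditions hold without a constraint qualification whenever the subset is convex and the objective is quasidifferentiable. We also treat finite-dimensional cone constraints, for cones with interior, and compositions with $C^{1,1}$ mappings. The proofs rest on a theorem which carries differentiability in a parameter through Fenchel conjugation.

## 1. Introduction

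Kuhn-Tucker conditions needing no constraint qualification were obtained for abstract convex programs by Borwein and Wolkowicz [2], for differentiable pseudoconvex constraints by Craven, Glover and Zlobec [6], and for nondifferentiable constraints by Glover [11]. Theorems 4.8 and 4.10 of [11] have three limitations. The constraints must be quasidifferentiable at the minimum, a point which is not known in advance. Those which receive a multiplier must be pseudoconvex, and not merely quasiconvex. The others remain inside an abstract normal cone.

For continuous convex constraints the first two requirements hold automatically. A quasiconvex function, however, need not have directional derivatives. It is differentiable almost everywhere (Crouzeix [7]), but minima are drawn to corners, and may lie in the exceptional null set for an open set of data. Generic regularity of minima is known for smooth programs (Spingarn and Rockafellar [19]) and for semialgebraic programs ([1], [10]), where the existence of derivatives is not the difficulty. For Lipschitz programs Clarke [5] obtained multipliers for almost every right-hand side, but his generalized gradients give only upper estimates of the local behaviour of the constraints.

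We show that, in finite dimensions and for locally Lipschitz quasiconvex constraints, all three limitations disappear for almost every right-hand side and linear perturbation of the objective (Theorems 4.1 and 4.5). The conclusions about the constraints require nothing of the objective or of the abstract constraint set, not even measurability. Examples show that neither perturbation can be omitted. Our results do not contain those of [11], which concern a single program in a normed space.

The proof runs an envelope theorem backwards. The optimal value is monotone in the right-hand side, and so is differentiable almost everywhere. In section 3 we recover from these derivatives the whole first-order motion of the constraint set at the minimum. Section 4 gives the optimality conditions, and ends with a duality theorem for fractional programs.

## 2. Notation

Let $X=R^n$ and $Y=R^m$, let $X_0\subset X$ be open and convex, and let $S\subset Y$ be a closed convex cone with non-empty interior and dual cone $S^*$. We write $b\le b'$ if $b'-b\in S$, and monotonicity refers to this order. Lebesgue outer measure is denoted by $\operatorname{vol}$. A ball is *rational* if its centre and radius are.

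The support function of $F\subset X$ is $s(d,F)=\sup\{q\cdot d:q\in F\}$. For a convex set $K$ and $a\in \operatorname{cl}K$ put $T(K,a)=\operatorname{cl}\operatorname{cone}(K-a)$ and, as in [11], $N(K,a)=T(K,a)^*$. Thus $-N(K,a)$ is the cone of outward normals.

A real function $\varphi$ is *quasidifferentiable* at $a$ (Pshenichnyi [15]) if its one-sided directional derivative $\varphi'(a,d)$ exists, is finite, and is sublinear in $d$. Then $\varphi'(a,d)=s(d,\tilde\partial\varphi(a))$ for a unique non-empty compact convex set $\tilde\partial\varphi(a)$. Such a function is *pseudoconvex at* $a$ if $\varphi(x)<\varphi(a)$ implies $\varphi'(a,x-a)<0$.

For $g:X_0\to Y$ and $v\in Y$ we write $vg$ for the function $v\cdot g$. We call $g$ *$S$-quasiconvex* if $\{x\in X_0:g(x)\le b\}$ is convex for every $b$. This holds, in particular, if $vg$ is quasiconvex for each $v$ in a generating set for $S^*$.

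Functions $\varphi_k$ *epi-converge* to $\varphi$ if, for every $x$, we have $\liminf\varphi_k(x_k)\ge\varphi(x)$ for all sequences $x_k\to x$, and $\limsup\varphi_k(x_k)\le\varphi(x)$ for at least one. Besides elementary convex analysis we use the following results.

**(F1)** Finite convex functions on a relatively open convex set, which have finite limits on a dense subset, converge locally uniformly to a finite convex function [16, Theorem 10.8].

**(F2)** If proper l.s.c. convex functions epi-converge to such a function, then their conjugates epi-converge to its conjugate [17, Theorem 11.34].

**(F3)** A monotone real function on an open subset of $Y$ is measurable and almost everywhere Fréchet differentiable. This is proved in [4] for the orthant, and $S$ contains the orthant of a suitable basis.

The next proposition will justify our uses of Fubini's theorem.

**PROPOSITION 2.1.** *(i) Let $\varphi(\beta,d)$ be real-valued near the origin of $Y\times X$, monotone in $\beta$, and Lipschitz in $d$ uniformly in $\beta$. Let $\psi$ be continuous and positively homogeneous. If $k\varphi(z/k)\to\psi(z)$ for every rational point $z$, as the integer $k\to\infty$, then $\varphi(z)=\psi(z)+o(|z|)$.*

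*(ii) Let $U\subset Y$ be open, and let $h:U\times X\to R$ be non-decreasing in the first variable and convex in the second. For almost every $(b,p)$, the function $h(\cdot,p)$ is differentiable at $b$ and $h(b,\cdot)$ is differentiable at $p$. Both partial gradients are measurable.*

Proof. (i) Let $z_k=(\beta_k,d_k)\to z=(\beta,d)$. Since $S$ has interior, there are rational $\beta^-,\beta^+$ arbitrarily near $\beta$ with $\beta^-\le\beta_k\le\beta^+$ for large $k$. Comparison with $(\beta^\pm,d')$, for rational $d'$ near $d$, gives $k\varphi(z_k/k)\to\psi(z)$. The convergence is therefore locally uniform. Now write a small $z\ne0$ as $z'/k$ with $k=\lceil 1/|z|\rceil$.

(ii) The function $h$ is measurable in $b$ and continuous in $p$, hence measurable. By (i), differentiability in $b$ means that $k[h(b+\beta/k,p)-h(b,p)]$ converges, for rational $\beta$, to a linear function of $\beta$. By convexity the same criterion holds in $p$. Each criterion consists of countably many conditions on measurable functions. The result follows from Fubini's theorem, (F3), and the almost everywhere differentiability of convex functions. □

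## 3. Differentiation of convex families

Let $h$ be a finite convex function on $X$. If $h$ is differentiable at $p$, put
$$t_p(q)=h(p)+\nabla h(p)\cdot(q-p).$$
We say that such a point $p$ *sees* $(q,y)\in X\times R$ if $t_p(q)>y$. The following estimate underlies the whole paper.

**LEMMA 3.1.** *Let $G\subset X\times R$ be any set, let $O\subset X$ be open, and let $0<r<1$. Let $E$ be the set of points $p$ which see at least one point of $G$, and which satisfy $rp+(1-r)q\in O$ for every $(q,y)\in G$ that they see. Then*
$$\operatorname{vol}E\le r^{-n}\operatorname{vol}O .$$

Proof. We may assume that $G\ne\emptyset$. Let $(q_i,y_i)$ be a dense sequence in $G$, and fix an integer $l$. For $i\le l$ let $P_i$ be the Borel set of points of differentiability $p$ such that $i$ is the least index in $\{1,\dots,l\}$ maximizing $t_p(q_i)-y_i$, and $rp+(1-r)q_i\in O$.

We claim that the subsets $rP_i+(1-r)q_i$ of $O$ are pairwise disjoint. Suppose that
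$$rp+(1-r)q_i=rp'+(1-r)q_j,\qquad p\in P_i,\ p'\in P_j,$$
and put $x=\nabla h(p)$, $x'=\nabla h(p')$. By maximality,
$$x\cdot(q_i-q_j)\ \ge\ y_i-y_j\ \ge\ x'\cdot(q_i-q_j). \tag{1}$$
By the monotonicity of $\nabla h$,
$$(1-r)(x-x')\cdot(q_i-q_j)=-r(x-x')\cdot(p-p')\le0 .$$
So equality holds throughout (1), and both indices are maximizing for both points. The least index rule gives $i=j$.

Hence $P^l=P_1\cup\dots\cup P_l$ has measure at most $r^{-n}\operatorname{vol}O$. A point $p\in E$ sees some $(q_i,y_i)$. For $l\ge i$ it then sees the maximizing point, and so belongs to $P^l$. Fatou's lemma completes the proof. □

We can now pass a derivative from the conjugate to the function itself.

**THEOREM 3.2.** *For each $b'$ in a neighbourhood $U$ of $b\in Y$, let $u(b',\cdot)$ be a proper l.s.c. convex function on $X$ whose conjugate $h(b',\cdot)$ is finite everywhere. Suppose that $h(\cdot,q)$ is differentiable at $b$ for almost every $q\in X$.*

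*Then, for almost every $p$, the function $u(b,x)-p\cdot x$ has a unique minimizer $a$, and there are a linear map $V:Y\to X$ and a vector $\ell\in Y$ with the following property. Whenever $\varepsilon_k\downarrow0$ and $\beta_k\to\beta$, the functions*
$$\Delta_k(d)=\frac{u(b+\varepsilon_k\beta_k,\ a+\varepsilon_kd)-u(b,a)}{\varepsilon_k}\tag{2}$$
*epi-converge to $d\mapsto\ell\cdot\beta+s(d-V\beta,F)$, where $F$ is the subdifferential of $u(b,\cdot)$ at $a$.*

Proof. Put $h_0=h(b,\cdot)$; tangent functions $t_p$ will refer to $h_0$. Let $Z$ be the set of $q$ for which $h(\cdot,q)$ is differentiable at $b$, and let $w(q)$ be the gradient. The function $w$ is measurable. On a compact subset of $Z$ where $w$ is continuous, the remainders
$$\sup_{0<|\beta|<1/k}\frac{|h(b+\beta,q)-h_0(q)-w(q)\cdot\beta|}{|\beta|}$$
are l.s.c. in $q$ and decrease to zero. Apply the theorems of Lusin and Egorov in each unit cube. This gives closed sets $Z_j\subset Z$ such that $\operatorname{vol}(X\setminus Z_j)<1/j$, the function $w$ is continuous on $Z_j$, and the remainders tend to zero uniformly on bounded subsets of $Z_j$.

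(a) *The exceptional set.* Let $B\subset X\times Y$ be a rational open ball, and let $\alpha$ and $r\in(0,1)$ be rational numbers. Put
$$G_k=\{(q,\ h(b+\varepsilon\beta,q)-\alpha\varepsilon):(q,\beta)\in B,\ 0<\varepsilon<1/k,\ b+\varepsilon\beta\in U\}.$$
Let $E_{jk}$ be the set given by Lemma 3.1 for $G=G_k$ and $O=X\setminus Z_j$. Since $\operatorname{vol}E_{jk}\le r^{-n}/j$, the set $\bigcap_j\bigcup_l\bigcap_{k\ge l}E_{jk}$ is null. There are countably many triples $(B,\alpha,r)$. Fix a point $p\in Z$, outside all these null sets, at which $h_0$ is differentiable.

The unique minimizer of $u(b,x)-p\cdot x$ is $a=\nabla h_0(p)$. Moreover
$$t_p(q)=q\cdot a-u(b,a),\qquad h_0\ge t_p,\qquad p\in F=\{q:h_0(q)=t_p(q)\}.$$
Consider the convex functions
$$\sigma_{\varepsilon,\beta}(q)=\varepsilon^{-1}\,[h(b+\varepsilon\beta,q)-t_p(q)].$$
When $\varepsilon_k\downarrow0$ and $\beta_k\to\beta$ we abbreviate $\sigma_{\varepsilon_k,\beta_k}$ to $\sigma_k$. Then
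$$\sigma_k(q)\to w(q)\cdot\beta\qquad(q\in Z\cap F).\tag{3}$$
By (F1), $h(b',\cdot)\to h_0$ locally uniformly as $b'\to b$. Therefore
$$q_k\to q\ \text{ and }\ \liminf\sigma_k(q_k)<\infty\quad\Longrightarrow\quad q\in F.\tag{4}$$

(b) *The basic inequality.* Let $(B,\alpha,r)$ be as above. Suppose that, for arbitrarily small $\varepsilon>0$, some $(q,\beta)\in B$ satisfies $\sigma_{\varepsilon,\beta}(q)<\alpha$. We claim that there is $(\bar q,\bar\beta)\in\operatorname{cl}B$ such that
$$z=rp+(1-r)\bar q\in Z\cap F,\qquad w(z)\cdot\bar\beta\le r\,w(p)\cdot\bar\beta+(1-r)\alpha.\tag{5}$$

The hypothesis says that $p$ sees a point of every $G_k$. By the choice of $p$, there is a $j$ with $p\notin E_{jk}$ for infinitely many $k$. Passing to a subsequence, we obtain $\varepsilon_k\downarrow0$ and $(q_k,\beta_k)\to(\bar q,\bar\beta)\in\operatorname{cl}B$ with
$$\sigma_k(q_k)<\alpha,\qquad z_k=rp+(1-r)q_k\in Z_j .$$
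By (4), $\bar q\in F$, so $z_k\to z\in Z_j\cap F$. Since $h_0\ge t_p$ and $\sigma_k$ is convex,
$$\frac{h(b+\varepsilon_k\beta_k,z_k)-h_0(z_k)}{\varepsilon_k}\le\sigma_k(z_k)\le r\sigma_k(p)+(1-r)\alpha .$$
The left side tends to $w(z)\cdot\bar\beta$, by the properties of $Z_j$. Together with (3) this proves (5).

(c) *The function $w$ is affine on $Z\cap F$.* If $q\in F$, then $\sigma_{\varepsilon,0}(q)=0$. Apply (b) with $\alpha=1$, with $r$ small, and with $B$ a small ball containing $(q,0)$. This shows that $Z\cap F$ is dense in $F$.

By (3) and (F1), as $\varepsilon\downarrow0$ the functions $\sigma_{\varepsilon,\beta}$ converge on the relative interior $\operatorname{ri}F$ to a finite convex function $\varphi_\beta$. By density, $\varphi_\beta$ depends linearly on $\beta$. In particular $\varphi_{-\beta}=-\varphi_\beta$, so each $\varphi_\beta$ is affine. Thus there is an affine map
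$$W(q)=V^Tq-\ell$$
with $\varphi_\beta=W\cdot\beta$ on $\operatorname{ri}F$.

Let $q\in Z\cap F$ and $q'\in\operatorname{ri}F$. Their midpoint lies in $\operatorname{ri}F$. Passing to the limit in the midpoint inequality for $\sigma_{\varepsilon,\beta}$ gives $W(q)\cdot\beta\le w(q)\cdot\beta$ for all $\beta$. Hence $w=W$ on all of $Z\cap F$.

(d) *Epi-convergence.* Let $\varepsilon_k\downarrow0$ and $\beta_k\to\beta$. Let $\sigma$ equal $W\cdot\beta$ on $F$ and $+\infty$ elsewhere.

Suppose that $q_k\to q$ and $\liminf\sigma_k(q_k)<\alpha$, where $\alpha$ is rational. Then $q\in F$, by (4). Apply (b) with $r=\frac12$ and any rational open ball $B$ containing $(q,\beta)$. By (c), inequality (5) reduces to $W(\bar q)\cdot\bar\beta\le\alpha$. Shrinking $B$ gives $W(q)\cdot\beta\le\alpha$. Hence $\liminf\sigma_k(q_k)\ge\sigma(q)$.

On the other hand, $\sigma_k\to\sigma$ pointwise on the dense subset $Z\cap F$ of $F$. A diagonal argument supplies the second condition for epi-convergence at every point of $F$, and outside $F$ that condition is trivial. So $\sigma_k$ epi-converges to $\sigma$.

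Finally, the conjugate of $\sigma_k$ is $\Delta_k$, and that of $\sigma$ is $\ell\cdot\beta+s(\,\cdot-V\beta,F)$. Apply (F2). □

**REMARK 3.3.** Theorem 3.2 concerns a single parameter value, and assumes no Lipschitz or monotone dependence on the parameter. Envelope theorems, such as those of Milgrom and Segal [13], take the derivative of the data as given; here its existence is the conclusion.

The factor $r^n$ in Lemma 3.1 is familiar from displacement interpolation (McCann [12]). Approximation by finitely many cones was used by Caravenna and Daneri [3] to disintegrate Lebesgue measure on the faces of one convex function. The density assertion in (c) is closely related to their theorem.

We now allow an arbitrary objective.

**THEOREM 3.4.** *Let $K(b)$, $b\in Y$, be convex subsets of $X$ with $K(b)\subset K(b')$ whenever $b\le b'$. Let $C\subset X$ be any set and $f:C\to R$ any function. For almost every $(b,c)\in Y\times X$, the following hold at every local minimum $a$ of $f(x)+c\cdot x$ over $C\cap K(b)$.*

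*(i) There is a linear map $V:Y\to X$, with range in $T(\operatorname{co}C,a)$, such that*
$$\operatorname{dist}(a+d,\,K(b+\beta))=\operatorname{dist}(d-V\beta,\,T(K(b),a))+o(|d|+|\beta|).\tag{6}$$

*(ii) There are $\bar v\in S^*$ and a neighbourhood $D$ of $a$ such that, uniformly for $x\in C\cap D\cap K(b+\beta)$,*
$$f(x)+c\cdot x\ge f(a)+c\cdot a-\bar v\cdot\beta-o(|\beta|).\tag{7}$$

Proof. (a) *Localization.* Fix a rational closed ball $D$ and put
$$h(b,p)=\sup\{p\cdot x-f(x):x\in C\cap D\cap K(b)\}.$$
This is non-decreasing in $b$. As $D$ is bounded, $h(b,\cdot)$ is finite and convex, or identically $+\infty$, or identically $-\infty$. The sets of $b$ where the last two cases occur have monotone characteristic functions, so their boundaries are null by (F3). We may therefore restrict $b$ to the interior $U$ of the set where $h$ is finite.

By Proposition 2.1, $a(b,p)=\nabla_ph(b,p)$ exists almost everywhere and is measurable. Every cluster point of a maximizing sequence is a subgradient of $h(b,\cdot)$ at $p$. Hence $a(b,p)\in D\cap\operatorname{cl}K(b)$, and any maximizer equals $a(b,p)$.

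Each local minimum is, for $p=-c$ and one of the countably many balls $D$, a maximizer lying in $\operatorname{int}D$. So we need only consider points $a(b,p)\in\operatorname{int}D$. Assertion (ii) follows at once, with $\bar v=\nabla_bh(b,-c)$. The convexity of $K(b)$ has not yet been used.

(b) *A convex substitute for the objective.* Fix a positive integer $L$. For $b\in U$ define
$$\varphi(b,x)=\max_{|q|\le L}\,[q\cdot x-h(b,q)],\qquad 
u(b,x)=\begin{cases}\varphi(b,x),&x\in D\cap\operatorname{cl}K(b),\\ +\infty,&\text{otherwise.}\end{cases}$$
The function $\varphi(b,\cdot)$ is convex and $L$-Lipschitz. Thus $u(b,\cdot)$ is proper, l.s.c. and convex, with compact domain. Since $u$ is non-increasing in $b$, its conjugate is finite and non-decreasing in $b$. By Proposition 2.1, Theorem 3.2 applies to $u$ at almost every $b\in U$.

Fix such a $b$. Let $p$, with $|p|\le L$, be a point where the conclusion of Theorem 3.2 holds and where $a=a(b,p)$ exists and lies in $\operatorname{int}D$. We have $\varphi(b,x)\ge p\cdot x-h(b,p)$ for all $x$. Equality holds at $a$, because $a$ is a subgradient of $h(b,\cdot)$ at $p$. So $a$ is the minimizer in Theorem 3.2.

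Put $T=T(K(b),a)$. The subdifferential $F$ is the sum of $-N(K(b),a)$ and a non-empty compact set. Hence the epi-limit of (2) is finite exactly on $V\beta+T$. We claim that the sets
$$K_k=\varepsilon_k^{-1}\,[\operatorname{cl}K(b+\varepsilon_k\beta_k)-a]$$
converge to $V\beta+T$.

If $d\in V\beta+T$, there are $d_k\to d$ with $\limsup\Delta_k(d_k)<\infty$, and then $d_k\in K_k$ for large $k$. Let $\bar d_k$ be such a sequence for $d=V\beta$. Conversely, suppose that $d_k\in K_k$ and $d_k\to d$ along a subsequence. Eventually $a+\varepsilon_kd_k\in D$, so
$$\Delta_k(d_k)\le\Delta_k(\bar d_k)+L|d_k-\bar d_k| .$$
The right side is bounded above, and therefore $d\in V\beta+T$. This proves the claim.

It follows that $\operatorname{dist}(d,K_k)\to\operatorname{dist}(d-V\beta,T)$ for every $d$, and Proposition 2.1(i) gives (6). Since $L$ is arbitrary, for almost every $b$ the set of $p$ for which (6) fails is null.

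(c) *Measurability.* By Proposition 2.1(i), (6) holds for some $V$ exactly when the numbers
$$k\operatorname{dist}\big(a(b,p)+d/k,\ K(b+\beta/k)\big)$$
converge, for all rational $(\beta,d)$, to a function of the form $\operatorname{dist}(d-V\beta,T)$ with $T$ a closed convex cone. (Taking $\beta=0$ identifies $T$.) These numbers are measurable functions of $(b,p)$. The admissible limits form a $\sigma$-compact set under pointwise convergence, since the distance functions of closed convex cones form a compact set. So the set of $(b,p)$ where (6) fails is measurable, and it is null by Fubini's theorem.

(d) *The range of $V$.* Apply what has been proved to the sets $K(b)\cap\operatorname{co}C$, which give the same local minima. We obtain a linear map $V_1$ such that $a+\varepsilon V_1\beta$ is within $o(\varepsilon)$ of $K(b+\varepsilon\beta)\cap\operatorname{co}C$. Hence $V_1\beta\in T(\operatorname{co}C,a)$ and, by (6), $(V_1-V)\beta\in T$, for every $\beta$. The range of $V_1-V$ is thus a subspace of $T$, so $V_1$ may replace $V$ in (6). □

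**REMARK 3.5.** Formula (6) says that near the minimum the constraint set moves, to first order, as a rigid convex cone with velocity $V$. The closest earlier result known to us is due to Daniilidis and Quincampoix [8]. They differentiate simplices with Lipschitz vertices, and also strictly convex bodies whose support points are Lipschitz in the parameter, the latter at almost every boundary point for surface measure. Here $K$ need not be continuous, and the minima may lie in a set of surface measure zero. Part (ii) is the standard value function argument, as in [5].

## 4. Applications in mathematical programming

### (A) Programs with cone constraints

Let $C\subset X_0$, $f:C\to R$ and $g:X_0\to Y$. We study the programs

**(P)**  Minimize $f(x)+c\cdot x$ subject to $x\in C$, $\ b-g(x)\in S$.

Put $K(b)=\{x\in X_0:g(x)\le b\}$. For a feasible point $a$, let
$$A(a)=\{v\in S^*:v\cdot(b-g(a))=0\}$$
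be the set of multipliers which satisfy complementary slackness. The following is our main result.

**THEOREM 4.1.** *Let $g$ be locally Lipschitz and $S$-quasiconvex, and let $C$ and $f$ be arbitrary. For almost every $(b,c)$, the following hold at every local minimum $a$ of (P).*

*(i) For each $v\in A(a)$, the function $vg$ is quasidifferentiable at $a$.*

*(ii) There is a linear map $V:Y\to X$, with range in $T(\operatorname{co}C,a)$, such that*
$$(vg)'(a,d+V\beta)=(vg)'(a,d)+v\cdot\beta\qquad(v\in A(a),\ d\in X,\ \beta\in Y).\tag{8}$$

*(iii) There is a $\bar v\in A(a)$ such that, as $x\to a$ in $C$,*
$$f(x)-f(a)+c\cdot(x-a)+(\bar vg)'(a,x-a)\ge-o(|x-a|).\tag{9}$$

*(iv) The cone $-N(K(b),a)$ is the disjoint union of the sets $\tilde\partial(vg)(a)$, $v\in A(a)$.*

*(v) If $v\in A(a)$ and $vg$ is quasiconvex, then $vg$ is pseudoconvex at $a$.*

Proof. Take $(b,c)$, $V$ and $\bar v$ as in Theorem 3.4, and put $T=T(K(b),a)$ and $z=b-g(a)\in S$. We first show that, for $v\in A(a)$,
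$$(vg)'(a,d)=\min\{v\cdot\beta:\ d-V\beta\in T\}.\tag{10}$$

Suppose that $d-V\beta\in T$. By (6) there are $d_\varepsilon\to d$ with $g(a+\varepsilon d_\varepsilon)\le b+\varepsilon\beta$. Since $v\cdot b=vg(a)$, we have
$$vg(a+\varepsilon d_\varepsilon)\le vg(a)+\varepsilon\,v\cdot\beta .$$
As $g$ is Lipschitz near $a$, the upper Dini derivative of $vg$ in the direction $d$ is at most $v\cdot\beta$.

Next choose $\varepsilon_k\downarrow0$ realizing the lower Dini derivative. We may assume that the bounded vectors $\beta_k=\varepsilon_k^{-1}[g(a+\varepsilon_kd)-g(a)]$ converge to some $\beta$, so that this derivative equals $v\cdot\beta$. Now $a+\varepsilon_kd\in K(b+\varepsilon_k\beta_k)$, so (6) gives $d-V\beta\in T$. This proves (10).

The right side of (10) is finite and sublinear in $d$, and satisfies (8). This gives (i) and (ii). It also gives
$$\tilde\partial(vg)(a)=\{q\in-N(K(b),a):\ V^Tq=v\}.\tag{11}$$

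If $\beta\in S$ or $\beta=-z$, then $a\in K(b+\varepsilon\beta)$ for $0<\varepsilon\le1$, and so $-V\beta\in T$. Consequently $V^Tq\in A(a)$ for every $q\in-N(K(b),a)$. With (11) this proves (iv).

Taking $x=a$ and $\beta=-\varepsilon z$ in (7) gives $\bar v\cdot z\le0$, so $\bar v\in A(a)$. Now take $\beta=g(x)-g(a)$ in (7). Since $\bar vg$ is Lipschitz near $a$ and directionally differentiable at $a$, we have $\bar v\cdot\beta=(\bar vg)'(a,x-a)+o(|x-a|)$. This proves (iii).

For (v), let $vg(x)<vg(a)$; in particular $v\neq0$. For small $t>0$ we still have $vg(x+tVv)<vg(a)$. Quasiconvexity and (8) give
$$0\ge(vg)'(a,x-a+tVv)=(vg)'(a,x-a)+t|v|^2.\qquad\square$$

**COROLLARY 4.2.** *In Theorem 4.1 suppose that $C$ is convex and that $f$ is defined on $X_0$. For almost every $(b,c)$, at each local minimum $a$ of (P) where $f$ is quasidifferentiable there is a $\bar v\in A(a)$ such that $\bar vg$ is quasidifferentiable at $a$ and*
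$$0\in\tilde\partial f(a)+c+\tilde\partial(\bar vg)(a)-N(C,a).\tag{12}$$
*The multiplier is unique if $f'(a,\cdot)$ is linear. If $f$ is convex, the condition is also sufficient for a feasible point to be a global minimum.*

Proof. By (9), the finite sublinear function $f'(a,d)+c\cdot d+(\bar vg)'(a,d)$ is non-negative on $\operatorname{cone}(C-a)$, and hence on $T(C,a)$. The sum rule of convex analysis gives (12). If $f'(a,\cdot)$ is linear, apply $V^T$ to (12). It annihilates $N(C,a)$, so (11) gives $\bar v=-V^T(\nabla f(a)+c)$.

For sufficiency, let $x$ be feasible. The segment $[a,x]$ lies in $K(b)$, on which $\bar vg\le\bar v\cdot b=\bar vg(a)$. Thus $(\bar vg)'(a,x-a)\le0$, and (12) gives $f'(a,x-a)+c\cdot(x-a)\ge0$. The convexity of $f$ completes the proof. □

Because $C$ is arbitrary in Theorem 4.1, we may take it to be a graph. This allows constraints whose level sets are not convex.

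**THEOREM 4.3.** *Let $g=G\circ\Phi$, where $\Phi:X_0\to R^l$ has a locally Lipschitz derivative, and $G$ is locally Lipschitz and $S$-quasiconvex on an open convex set containing $\Phi(X_0)$. Let $C$ and $f$ be arbitrary. For almost every $(b,c)$, assertions (i), (ii) and (iii) of Theorem 4.1 hold at every local minimum of (P).*

Proof. It suffices to fix a rational closed ball $D\subset X_0$ and to consider points $a\in\operatorname{int}D$ which are optimal among the feasible points of $D$. For large $\kappa$, the components of
$$\Psi(x)=(\Phi_1(x)+\kappa|x|^2,\ \dots,\ \Phi_l(x)+\kappa|x|^2,\ |x|^2)$$
are convex on $D$. Also $\Phi=\Lambda\Psi$ for a linear map $\Lambda$. Let $M>0$ be a Lipschitz constant for the derivative $\Psi'$ on $D$, and put $\hat C=\{(x,\Psi(x)):x\in C\cap D\}$. Theorem 4.1 applies to the program

**(P′)**  Minimize $f(x)+M|x|^2+\hat c\cdot x+\eta\cdot y$ subject to $(x,y)\in\hat C$, $\ G(\Lambda y)\le b$.

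By Fubini's theorem we can fix $\eta$, with $|\eta|\le1$, for which the exceptional pairs $(b,\hat c)$ lie in a Borel null set $E$. Put
$$\hat c=c-2Ma-\Psi'(a)^T\eta .\tag{13}$$
On $\hat C$, the objective of (P′) is that of (P), plus a constant, plus
$$M|x-a|^2+\eta\cdot[\Psi(x)-\Psi(a)-\Psi'(a)(x-a)].$$
This term lies between $0$ and $2M|x-a|^2$. So $(a,\Psi(a))$ solves (P′).

We check that $(b,\hat c)\notin E$ for almost every $(b,c)$. By part (a) of the proof of Theorem 3.4, we may take $a=a(b,-c)$, so that $\hat c$ is a measurable function of $(b,c)$. Fix $b$, and let $\delta$ denote the difference between two choices of $c$. The gradient of a convex function is monotone, so $\delta c\cdot\delta a\le0$. By (13), $\delta\hat c\cdot\delta a\le-M|\delta a|^2$. Hence
$$M|\delta a|\le|\delta\hat c|,\qquad|\delta c|\le|\delta\hat c|+3M|\delta a|\le4|\delta\hat c| .$$
Thus $c\mapsto\hat c$ has a Lipschitz inverse. The inverse image of $E$ is measurable and almost all its sections are null, so it is null.

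Put $\hat g(x,y)=G(\Lambda y)$. For the remaining data and $v\in A(a)$, the Lipschitz property of $G$ gives
$$(vg)'(a,d)=(v\hat g)'\big((a,\Psi(a)),\,(d,\Psi'(a)d)\big).$$
This proves (i). It also transfers (9) from (P′) to (P), because the added term is of second order.

Let $(V,V_2)$ be the linear map given for (P′). By the convexity of the components of $\Psi$, every $(d,e)$ tangent to $\operatorname{co}\hat C$ at $(a,\Psi(a))$ satisfies $e\ge\Psi'(a)d$ componentwise. It also satisfies $d\in T(\operatorname{co}C,a)$. Applying this to $\pm(V\beta,V_2\beta)$ gives $V_2=\Psi'(a)V$, and (ii) follows. □

**REMARK 4.4.** Condition (12) is that of [11, Theorem 4.8] without the residual cone $(D(Q)-a)^*$. The quasidifferentiability of $vg$, for the multipliers which can occur, is now a conclusion. When $G$ is the identity and $S=R^m_+$, Theorem 4.3 gives generic linear independence of the active gradients at local minima, for $C^{1,1}$ constraints and any objective. The argument of [19] uses Sard's theorem and $C^n$ constraints, and gives independence at all feasible points.

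### (B) Finitely constrained programs

Now let $S=R^m_+$, so that the constraints are $g_i(x)\le b_i$. Put $J=\{i:g_i(a)=b_i\}$.

**THEOREM 4.5.** *Let $g_1,\dots,g_m$ be locally Lipschitz and quasiconvex, and let $C$ and $f$ be arbitrary. For almost every $(b,c)$ and every local minimum $a$ of (P), each $g_i$ with $i\in J$ is quasidifferentiable and pseudoconvex at $a$, and every choice of vectors $q_i\in\tilde\partial g_i(a)$, $i\in J$, is linearly independent. If also $C$ is convex and $f:X_0\to R$ is quasidifferentiable at $a$, then there are $\lambda_i\ge0$ with*
$$0\in\tilde\partial f(a)+c+\sum_{i\in J}\lambda_i\tilde\partial g_i(a)-N(C,a).$$

Proof. The cone $A(a)$ is generated by the unit vectors $e_i$, $i\in J$. By (11), $V^Tq_i=e_i$, which gives independence. The rest follows from Theorem 4.1 and Corollary 4.2. □

It is not enough to perturb the right-hand side alone, even for a linear objective and one pseudoconvex constraint in the plane.

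**EXAMPLE 4.6.** Let $\xi(t)=\sum_{j\ge0}4^{-j}\operatorname{dist}(16^jt,\mathbb Z)$. Splitting the sum where $16^{-j}$ passes $|t'-t|$ gives $|\xi(t')-\xi(t)|^2\le4|t'-t|$. Put
$$\psi(t,x)=\sup_{t'}\,[(x-\xi(t'))^2-8|t-t'|].$$
This is convex in $x$ and $8$-Lipschitz in $t$, and
$$(x-\xi(t))^2\le\psi(t,x)\le2(x-\xi(t))^2.\tag{14}$$

Let $g(x_1,x_2)$ be the unique $t$ with $x_2=\psi(t,x_1)-9t$. Then $g$ is locally Lipschitz and has convex level sets $\{x_2\ge\psi(b,x_1)-9b\}$. It decreases in $x_2$ with difference quotients in $[-1,-1/17]$. If $g(y)<g(x)$, then also $g(y-\tau e_2)<g(x)$ for some $\tau>0$, and so
$$g(x+\varepsilon(y-x))\le g(x)-\varepsilon\tau/17\qquad(0<\varepsilon<1).$$
Thus $g$ is pseudoconvex in the Dini sense of [11].

By (14), the minimum of $x_2$ subject to $g\le b$ is attained only at $a=(\xi(b),-9b)$. If $g'(a,-e_2)$ exists, then, on inverting, $\psi(b+\varepsilon,\xi(b))/\varepsilon$ has a limit as $\varepsilon\downarrow0$. By (14) this quotient is within a factor $2$ of
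$$\rho(\varepsilon)=(\xi(b+\varepsilon)-\xi(b))^2/\varepsilon .$$

Consider the two multiples of $16^{-k}/2$ in $(b,b+16^{-k}]$. The terms of $\xi$ with $j>k$ vanish at both. Between them the $k$-th term changes by $4^{-k}/2$, and the earlier terms together change by at most $4^{-k}/6$. Hence $\limsup\rho\ge1/36$ for every $b$.

On the other hand, for any real function $\xi$ the set of $b$ where $|\xi(b+\varepsilon)-\xi(b)|/\varepsilon\to\infty$ as $\varepsilon\downarrow0$ is null [18, Chapter IX, (4.4)]. So $\liminf\rho=0$ for almost every $b$. For all these $b$, the constraint is not directionally differentiable at the minimum.

**REMARK 4.7.** The other features of Theorem 4.5 are also needed. Let $\chi(x)=x(2+\sin\log|x|)$, with $\chi(0)=0$. This function is increasing and Lipschitz, and has no one-sided derivative at $0$. Take $f=0$ and $C=X$.

(a) The right-hand side must be perturbed. For every $c<0$, the minimum of $cx$ subject to $\chi(x)\le0$ is at $0$.

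(b) Quasiconvexity cannot simply be dropped. For $g=\chi(|x_1|)-x_2$ and $c_2>|c_1|$, the minimum is at $(0,-b)$ for every $b$. The same data with $g=|x_1|-x_2$ show that quasidifferentiability cannot be improved to differentiability.

(c) Continuity cannot replace the Lipschitz condition. A continuous, strictly increasing, singular function $g$ has infinite derivative at $g^{-1}(b)$ for almost every $b$ in its range. Theorem 3.4 still applies to such constraints.

(d) Clarke subgradients cannot replace quasidifferentials in the independence assertion. Let $g$ be a primitive of the characteristic function of a set which, like its complement, has positive measure in every interval. Then $g$ is increasing, and its Clarke subgradient is $[0,1]$ everywhere.

A quasiconvex objective can be treated by exchanging it with a linear constraint. Let $C\subset X_0$ be convex and put
$$\omega(c)=\inf\{f(x):x\in C,\ c\cdot x\le1\}.$$
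This is the consumer's problem, with utility $-f$ and prices $c$. The function $-\omega$ is quasiconvex, so by [7] it is differentiable almost everywhere in the interior of the set where it is finite.

**THEOREM 4.8.** *Let $f:X_0\to R$ be locally Lipschitz and quasiconvex, and let $C$ be convex. For almost every $c$ at which $\omega$ has a non-zero gradient, $f$ is quasidifferentiable and pseudoconvex at every point $a$ attaining $\omega(c)$, and*
$$0\in\tilde\partial f(a)+\mu c-N(C,a),\qquad\mu=c\cdot\nabla\omega(c)>0 .$$

Proof. Suppose that some $x\in C$ had $f(x)\le\omega(c)$ and $c\cdot x<1$. Then $c$ would be a local maximum of $\omega$, contrary to $\nabla\omega(c)\ne0$. So $c\cdot a=1$, and $a$ minimizes $c\cdot x$ subject to $x\in C$ and $f(x)\le\omega(c)$. Also $\omega(c')\le\omega(c)$ whenever $c'\cdot a\le1$. Hence $\nabla\omega(c)=\mu a$, with $\mu=c\cdot\nabla\omega(c)>0$.

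Apply the first assertion of Theorem 4.5 to the minimization of $c\cdot x$ subject to $x\in C$ and $f(x)\le t$. The exceptional set of pairs $(t,c)$ is null and is invariant under positive scaling of $c$. For $c\ne0$ it is therefore contained in $\{(t,c):(t,c/|c|)\in E\}$, where $E$ is a Borel null subset of the product of $R$ and the unit sphere.

For almost every unit vector $e$, the section $E_e\subset R$ is null. The set where $r\mapsto\omega(re)$ has a non-zero derivative splits into countably many pieces on which this function has a Lipschitz inverse. So $\omega(re)\notin E_e$ for almost every $r$ in that set. Integration in polar coordinates gives the quasidifferentiability and pseudoconvexity of $f$ at $a$, for almost every $c$ in question.

Finally, for $x\in C$ near $a$,
$$f(x)\ge\omega\big(c/(c\cdot x)\big)=f(a)-\mu\,c\cdot(x-a)+o(|x-a|).$$
The inclusion follows as in Corollary 4.2. □

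### (C) Application to fractional programming

Let $f_1,f_2:X_0\to R$ be convex, with $f_2>0$. Let $C\subset X_0$ be convex, and let $g_1,\dots,g_m$ be locally Lipschitz and quasiconvex. To keep the fractional form we perturb the numerator:

**(P1)**  Minimize $Q(x)=\dfrac{f_1(x)+c\cdot x+\gamma}{f_2(x)}$ subject to $x\in C$, $\ g_i(x)\le b_i\ \ (1\le i\le m)$.

Let $J(z)$ be the set of indices $i$ such that $g_i(z)\ge b_i$ and $g_i$ is quasidifferentiable at $z$. The following program is a dual of the type introduced by Mond and Weir [14]:

**(D1)**  Maximize $Q(z)$ subject to $z\in C$, $\ Q(z)\le0$, $\ \lambda_i\ge0$ and
$$0\in\partial f_1(z)+c-Q(z)\,\partial f_2(z)+\sum_{i\in J(z)}\lambda_i\tilde\partial g_i(z)-N(C,z).\tag{15}$$

**THEOREM 4.9.** *If $x$ is feasible for (P1) and $(z,\lambda)$ is feasible for (D1), then $Q(x)\ge Q(z)$. For almost every $(b,c,\gamma)$, each solution $a$ of (P1) with $Q(a)\le0$ also solves (D1), for suitable $\lambda$.*

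Proof. (Weak duality) Since $Q(z)\le0$, the function
$$k(y)=f_1(y)+c\cdot y+\gamma-Q(z)f_2(y)$$
is convex, and $k(z)=0$. For $i\in J(z)$ we have $g_i(x)\le g_i(z)$, so $g_i'(z,x-z)\le0$. By (15), $k'(z,x-z)\ge0$. Hence $k(x)\ge0$, which is the required inequality.

(Strong duality) Apply Theorem 4.1, in the variables $(x,y)\in X_0\times R$, to the minimization of $f_1(x)+c\cdot x-\theta y$ subject to $x\in C$, $y=f_2(x)$ and $g(x)\le b$. The exceptional triples $(b,c,\theta)$ lie in a Borel null set $E$.

Let $D\subset X_0$ be a rational closed ball. When $C\cap D\cap K(b)$ is non-empty, let $\theta_D(b,c,\gamma)$ be the infimum of $Q$ over this set. It is monotone in $b$ and continuous in $(c,\gamma)$, hence measurable. For fixed $b$, the map $(c,\gamma)\mapsto(c,\theta_D)$ has a Lipschitz inverse, given by
$$\gamma=\sup\{\theta f_2(x)-f_1(x)-c\cdot x:\ x\in C\cap D\cap K(b)\}.$$
By Fubini's theorem, for almost every $(b,c,\gamma)$ we have $(b,c,\theta_D)\notin E$ for all such $D$.

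For these data let $a$ solve (P1), with $\theta=Q(a)\le0$. Then $\theta=\theta_D$ for any $D$ containing $a$. As in Dinkelbach [9], the point $(a,f_2(a))$ solves the auxiliary program. Its active constraints are therefore quasidifferentiable, and (9) holds with the convex function $f_1-\theta f_2$ in place of $f$. The argument of Corollary 4.2 gives (15) at $z=a$. Weak duality now shows that $a$ solves (D1). □

**REMARK 4.10.** The dual in [11, section 4(C)] is stated for convex constraints, and involves the set of implicit equality constraints and its normal cone. Neither appears in (D1). In exchange, strong duality is asserted only for almost all data.
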